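\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\st}{\text{s.t.}}

\title{One Lattice Rounding Step can shorten\\ Branch-and-Cut exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the matrix of the continuous variables of a mixed-integer linear problem is
$\Delta$-regular, then every dual bound may be rounded up to a multiple of $1/\Delta$.
Halbig, Oertel, and Weninger asked what this lattice structure is worth in Benders
decomposition and in cutting plane methods. We show that it can be worth an exponential
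factor. We give problems with $\ell$ binary variables, coefficients $0,\pm1$, a totally
unimodular continuous part, and optimal value $1$ that are solved by polynomially many
lift-and-project cuts and one rounding of the objective. Without the lattice, every
branch-and-cut proof of a bound above $1/2$ has size at least $2^{\ell^{1/5-o(1)}}$,
even with arbitrary split disjunctions for both branching and cutting. The same lower
bound holds if the valid value $\Delta=2$ is used in place of $\Delta=1$. With general
integer variables we obtain a separation from every method that uses integrality only
through splits. For variable $\Delta$, deciding $\Delta$-regularity is coNP-complete,
and no efficiently verifiable certificate format simulates rounding unless
$\mathrm{NP}=\mathrm{coNP}$. In contrast, if all added inequalities involve only integer
variables, then rounding the objective saves at most a factor $2\ell+3$.
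\end{abstract}

{\noindent{\bf Keywords:}
Mixed-integer programming $\cdot$ Branch-and-cut $\cdot$ Lattices $\cdot$
Implied integrality $\cdot$ Proof complexity}

\section{Introduction}
\label{sect:intro}

We study mixed-integer linear problems
\begin{equation}\label{eq:MIP}
\min_{x,y}\left\{c^\top x+d^\top y \,\vert\, Ax+By\ge g,\ x\ge0,\ y\ge0,\ y\in\Z^\ell\right\}
\end{equation}
with integral data and $A\in\Z^{m\times n}$ that have an optimal solution. The matrix $A$
is \emph{$\Delta$-regular} if $\Delta R^{-1}$ is integral for every non-singular square
submatrix $R$ of $A$~\cite{AK}. In this case some optimal solution lies in the lattice
$\frac1\Delta\Z^n\times\Z^\ell$. Halbig, Oertel, and Weninger~\cite{HOW} used this to round
strict and nonstrict inequalities, and thereby made Decomposition Branching exact. They
closed by asking how much $\Delta$-regularity can contribute to Benders decomposition and
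to cutting plane methods. For $\Delta=1$ this is a question about implied integrality,
which solvers detect through total unimodularity~\cite{HW}.

One might expect the contribution to be small. The lattice is a consequence of the
constraints and of the integrality of $y$, and a solver is already free to use both.
Rounding then looks like a device for exactness that a solver with a positive tolerance
can do without.

Our main contribution, Theorem~\ref{thm:main}, shows that this is wrong. We construct
mixed-binary problems with totally unimodular $A$ and optimal value $1$. Polynomially
many lift-and-project cuts make the dual bound positive, and one rounding step then
proves optimality. Without the lattice, exponentially many steps are needed to pass the
bound $1/2$. This holds for every choice of split disjunctions for branching and for
local or global cuts, with no restriction on the coefficients. It still holds if the
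solver works with the lattice for an even $\Delta$. Thus, overestimating the minimal
$\Delta$ by a factor of two can have an exponential cost.

Section~\ref{sect:model} fixes the model of proofs and shows that rounding the objective
gains little as long as only inequalities in $y$ are added. Section~\ref{sect:main}
contains the main result. Section~\ref{sect:cover} gives a separation from a wider class
of methods, using general integer variables. Finally, Section~\ref{sect:hard} shows that
$\Delta$-regularity is hard to decide and that this difficulty cannot be bypassed when a
bound is to be certified.

\section{Branch-and-Cut Proofs based on Lattices}
\label{sect:model}

We measure branch-and-cut by the size of its proofs, as in~\cite{BCDJ}. Let
\[
Z_\infty\coloneqq\R^n\times\Z^\ell\quad\text{and}\quad
Z_\Delta\coloneqq\tfrac1\Delta\Z^n\times\Z^\ell\quad\text{for }\Delta\in\mathbb N.
\]
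A \emph{disjunction for $Z_\Delta$} is a pair $H_0,H_1$ of nonstrict linear inequalities
such that each point of $Z_\Delta$ satisfies at least one of them. We identify an
inequality with its solution set. The main examples are the \emph{splits for $Z_\Delta$},
\begin{equation}\label{eq:split}
\Delta\alpha^\top x+\beta^\top y\le\pi_0\quad\vee\quad
\Delta\alpha^\top x+\beta^\top y\ge\pi_0+1,
\end{equation}
where $\alpha$, $\beta$, and $\pi_0$ are integral. For $\alpha=0$ these are the ordinary
splits, which are disjunctions for $Z_\infty$.

\begin{definition}[$\Delta$-Proof]\label{def:proof}
Let $\Delta\in\mathbb N\cup\{\infty\}$. A \emph{$\Delta$-proof} is a rooted tree with a
system of linear inequalities at each node. The root carries the LP relaxation
of~\eqref{eq:MIP}. At an inner node with polyhedron $Q$, a disjunction $H_0,H_1$ for
$Z_\Delta$ is chosen, and one of two steps is made.
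\begin{enumerate}[label=(\roman*)]
\item Branching: there are two children, obtained by adding $H_0$ and $H_1$, respectively.
\item Cutting: there is one child, obtained by adding an inequality that is valid for
both $Q\cap H_0$ and $Q\cap H_1$.
\end{enumerate}
The tree proves the bound $\gamma$ if $c^\top x+d^\top y\ge\gamma$ is valid at every leaf.
Its \emph{size} is the number of nodes. An $\infty$-proof is called \emph{ordinary}.
\end{definition}

Ordinary proofs include branching on general splits and all split cuts~\cite{CKS}, such
as Gomory mixed-integer and mixed-integer rounding cuts. A cut from the split
$y_i\le0\vee y_i\ge1$ on a binary variable is a \emph{lift-and-project cut}~\cite{BCC}.
Ordinary proofs and $(s\Delta)$-proofs with $s\in\mathbb N$ are also $\Delta$-proofs,
since $Z_\Delta\subseteq Z_{s\Delta}\subseteq Z_\infty$.

If $A$ is $\Delta$-regular, then $\Delta$-proofs are correct. Indeed, there is an optimal
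solution in $Z_\Delta$~\cite[Lemma~4.2]{HOW}, and it survives in some leaf. The rounding
rule of~\cite[Lemma~4.3]{HOW} replaces a valid inequality
$\alpha^\top x+\beta^\top y\ge\gamma$ with integral $\alpha,\beta$ by
\begin{equation}\label{eq:round}
\alpha^\top x+\beta^\top y\ge\frac{\lceil\Delta\gamma\rceil}{\Delta}.
\end{equation}
This is a cutting step with a split~\eqref{eq:split} of which one side is empty. We call
it a \emph{rounding step}. Note that $\Delta$ always refers to the original matrix $A$,
whatever cuts have been added.

Two known examples suggest that the lattice helps, but neither separates $\Delta$-proofs
from ordinary proofs. Cook, Kannan, and Schrijver~\cite{CKS} showed that split cuts alone
may never reach the optimal value, and they restored finite convergence by discretizing
the continuous variables. Their example is solved by a constant number of branchings.
Dadush and Tiwari~\cite{DT} gave a compact mixed-integer problem that needs exponentially
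many branchings on splits. It is solved by linearly many cuts.

We begin with the case in which the gain is small. It covers branch-and-bound on $y$,
Benders cuts, which are consequences of the LP relaxation, and projected
Chv\'atal-Gomory cuts~\cite{Bonami}.

\begin{theorem}\label{thm:benders}
Let $A$ be $\Delta$-regular. Suppose that the bound $\gamma$ has an ordinary proof of size
$S$ in which all added inequalities involve only $y$. Then the bound
$\zeta\coloneqq\lceil\Delta\gamma\rceil/\Delta$ has an ordinary proof of size at most
$(2\ell+3)S$.
\end{theorem}

\begin{proof}
Consider a leaf with nonempty polyhedron $Q$, and let $Y$ be the projection of $Q$ onto
$y$. Let $V$ be the vertex set of $\{\lambda\ge0\,\vert\,A^\top\lambda\le c\}$. As
$-A^\top$ is $\Delta$-regular, we have $V\subseteq\frac1\Delta\Z^m$
by~\cite[Theorem~17]{AK}. For $\lambda\in V$ put
$\varphi_\lambda(y)\coloneqq\lambda^\top(g-By)+d^\top y$. By LP duality, the least
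objective value in $Q$ for fixed $y\in Y$ is $\max_{\lambda\in V}\varphi_\lambda(y)$.

Since $\zeta-1/\Delta<\gamma$, the convex sets
$\{y\in Y\,\vert\,\varphi_\lambda(y)\le\zeta-1/\Delta\}$, $\lambda\in V$, have no common
point. By Helly's theorem this is already true for at most $\ell+1$ of them. For these
vertices we branch successively on
\[
\Delta\varphi_\lambda(y)\le\Delta\zeta-1\quad\vee\quad\Delta\varphi_\lambda(y)\ge\Delta\zeta,
\]
always continuing in the first child. These are ordinary splits. Every second child has
the bound $\zeta$, and the last first child is infeasible. At most $2(\ell+1)$ nodes are
added per leaf.
\end{proof}

A large gain from rounding the objective therefore requires added inequalities that
contain continuous variables. Such inequalities can destroy the $\Delta$-regularity of the
current system, while the rounding step remains valid.

\section{Exponential Gain for Mixed-Binary Problems}
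\label{sect:main}

Our model is built on the fact that a graph with a clique of size $k+1$ has no
$k$-coloring. Pudl\'ak~\cite{Pudlak} showed that this fact has no short cutting plane
proof. Dash~\cite{Dash} extended the result to split cuts, and Gl\"aser and
Pfetsch~\cite{GP} to branching on general splits. On the other hand, the fact has short
proofs once products of variables are available~\cite{GHP}, and it is known that additional
continuous variables can strengthen split cuts~\cite{BDG}. The new ingredient here is a
totally unimodular system that supplies the products to a solver that knows the lattice,
and is of no use to a solver that does not.

\subsection{The Model and a short Proof}

Let $N$ be large, let $k+1\coloneqq\lfloor\frac18(N/\log N)^{2/3}\rfloor$, and write
$[N]\coloneqq\{1,\dots,N\}$. The binary variable $q_v$ indicates that vertex $v\in[N]$ is
selected, and the binary variable $r_{vj}$ indicates that $v$ has color $j\in[k]$. The
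continuous variables are $\mu$, $a_v$, $b_v$, and $w_{vj}$. The problem reads
\begin{subequations}\label{eq:model}
\begin{align}
\min\quad&\mu\\
\st\quad&\textstyle\sum_{v}q_v+\mu\ge k+1,\label{eq:card}\\
&\textstyle\sum_j r_{vj}=1,\label{eq:color}\\
&q_u+q_v+r_{uj}+r_{vj}\le3,\label{eq:conflict}\\
&0\le a_v\le q_v,\qquad 0\le\mu-a_v\le1-q_v,\label{eq:a}\\
&0\le b_v\le1-q_v,\qquad 0\le\mu-b_v\le q_v,\label{eq:b}\\
&0\le w_{vj}\le r_{vj},\qquad 0\le(q_v+b_v-a_v)-w_{vj}\le1-r_{vj},\label{eq:w}\\
&q\in\{0,1\}^N,\quad r\in\{0,1\}^{N\times k},
\end{align}
\end{subequations}
where the constraints range over all distinct $u,v\in[N]$ and all $j\in[k]$. It has
$\ell=N(k+1)$ integer variables and $m=O(N^3)$ inequalities.

Constraints~\eqref{eq:a}--\eqref{eq:w} are the usual linearizations~\cite{McC} of
\[
a_v=\mu q_v,\qquad b_v=\mu(1-q_v),\qquad w_{vj}=(q_v+b_v-a_v)\,r_{vj}.
\]
The factor $q_v+b_v-a_v$ equals $q_v$ for $\mu=0$ and $1-q_v$ for $\mu=1$. For
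$\mu=\frac12$ it is the constant $\frac12$. So $w_{vj}$ is a true product at the two
lattice values of $\mu$, and a linear function halfway between them.

\begin{lemma}\label{lem:TU}
The matrix of the continuous variables in~\eqref{eq:model} is totally unimodular, and
hence $1$-regular. The optimal value is $1$.
\end{lemma}

\begin{proof}
Total unimodularity is not affected by zero rows, signed unit rows or columns, or signed
copies of rows. Deleting such rows leaves the rows $\mu-a_v$, $\mu-b_v$, and
$b_v-a_v-w_{vj}$. The columns of the $w_{vj}$ are now signed unit columns. After deleting
them, we are left with the transposed incidence matrix of a directed graph.

In a feasible solution the selected vertices have distinct colors by~\eqref{eq:color}
and~\eqref{eq:conflict}. Thus $\sum_vq_v\le k$, and $\mu\ge1$ follows from~\eqref{eq:card}.
The value $1$ is attained by selecting $k$ vertices of distinct colors and setting
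$a_v=q_v$, $b_v=1-q_v$, and $w_{vj}=(1-q_v)r_{vj}$.
\end{proof}

\begin{lemma}\label{lem:upper}
At most $kN^2$ lift-and-project cuts, with integral coefficients of absolute value at most
$N+1$, prove the bound $\mu\ge1/(2kN+1)$ for~\eqref{eq:model}.
\end{lemma}

\begin{proof}
In the LP relaxation we have $0\le a_v,b_v\le\mu$. Hence~\eqref{eq:w} gives
\begin{equation}\label{eq:approx}
0\le w_{vj}\le r_{vj}\quad\text{and}\quad q_v+r_{vj}-1-\mu\le w_{vj}\le q_v+\mu .
\end{equation}
Fix a color $j$. For all $u<v$ we add
\begin{equation}\label{eq:cut1}
w_{uj}\le2-q_v-r_{vj}+\mu .
\end{equation}
This is a cut from the split on $q_u$. If $q_u=0$, then $w_{uj}\le\mu$. If $q_u=1$, then
$w_{uj}\le r_{uj}\le2-q_v-r_{vj}$ by~\eqref{eq:conflict}.

Write $W_v\coloneqq\sum_{u\le v}w_{uj}$. For $v=1,\dots,N$ in turn we add
\begin{align}
W_v&\le1+v\mu+N(1-q_v),\label{eq:cut2}\\
W_v&\le1+v\mu.\label{eq:cut3}
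\end{align}
We may use $W_{v-1}\le1+(v-1)\mu$, which is trivial for $v=1$.
Inequality~\eqref{eq:cut2} comes from the split on $r_{vj}$. If $r_{vj}=0$, then
$W_v=W_{v-1}$. If $r_{vj}=1$, then~\eqref{eq:cut1} gives $W_{v-1}\le(v-1)(1-q_v+\mu)$, and
we have $w_{vj}\le1$. Inequality~\eqref{eq:cut3} comes from the split on $q_v$. If
$q_v=0$, then $W_v\le W_{v-1}+\mu$. If $q_v=1$, it coincides with~\eqref{eq:cut2}.

Finally, for each $v$ we add
\begin{equation}\label{eq:cut4}
\textstyle\sum_jw_{vj}\ge q_v-k\mu .
\end{equation}
This is clear for $q_v=0$, and it follows from~\eqref{eq:approx} and~\eqref{eq:color} for
$q_v=1$. Summing~\eqref{eq:cut4} over all vertices and~\eqref{eq:cut3} with $v=N$ over all
colors, and using~\eqref{eq:card}, we obtain
\[
k+1-\mu-kN\mu\le\sum_{v,j}w_{vj}\le k+kN\mu .
\]
This is the claimed bound. We have used $k\binom N2+2kN+N\le kN^2$ cuts.
\end{proof}

\subsection{Monotone Real Circuits}

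A \emph{monotone real circuit} is an acyclic directed graph whose sources are real inputs
or constants. Every other node, called a gate, applies an arbitrary nondecreasing real
function to the values of one or two predecessors. One node is the output. The size $|C|$
of a circuit $C$ is its number of nodes, including all inputs.

For a set $K\subseteq[N]$ with $|K|=k+1$, let $e^K\in\{0,1\}^{\binom N2}$ indicate the
pairs contained in $K$. For a coloring $\chi\colon[N]\to[k]$, let $e^\chi$ indicate the
pairs with different colors. We use the following lower bound.

\begin{theorem}[Pudl\'ak~\cite{Pudlak}]\label{thm:pudlak}
For $k$ as above, every monotone real circuit that outputs $1$ on all $e^K$ and $0$ on all
$e^\chi$ has size $2^{\Omega((N/\log N)^{1/3})}$.
\end{theorem}

We also need the observation of Gl\"aser and Pfetsch~\cite{GP} that such circuits can
perform binary search. We include a proof of the form used below.

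\begin{lemma}[Binary Search]\label{lem:search}
Let $C(\xi,z)$ be a monotone real circuit with output in $\{0,1\}$, where $z$ is a single
input, and let $t_1\ge\dots\ge t_{2^N-1}$. Let $J(\xi)$ be the largest $j$ with
$C(\xi,t_j)=1$, or $0$ if there is none. Then $J$ is computed by a monotone real circuit
with at most $2N|C|$ nodes besides the inputs $\xi$.
\end{lemma}

\begin{proof}
By monotonicity, $C(\xi,t_j)=1$ if and only if $j\le J(\xi)$. Put
$J_i\coloneqq\lfloor J/2^{N-i}\rfloor$. Then $J_0=0$, $J_N=J$, and
\[
J_{i+1}=2J_i+C(\xi,T_i(J_i)),\quad\text{where }T_i(j)\coloneqq t_{(2j+1)2^{N-i-1}} .
\]
Suppose that a node computes $J_i$. Fix an increasing bijection $\theta\colon\R\to(0,1)$.
For each node $\nu$ of $C$ we create a node that computes
$J_i+\theta\bigl(\nu(\xi,T_i(J_i))\bigr)$. Below, $j$ ranges over $\{0,\dots,2^i-1\}$.

For an input $\xi_h$ we use the map $(j,\xi_h)\mapsto j+\theta(\xi_h)$. For the input $z$
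we use $j\mapsto j+\theta(T_i(j))$, and constants are treated in the same way. For a gate
with function $G$, which we may take to be binary, we use
\[
\bigl(j+\theta(s),\,j+\theta(s')\bigr)\mapsto j+\theta(G(s,s')).
\]
One further gate maps $j+\theta(s)$ with $s\in\{0,1\}$ to $2j+s$. Applied to the copy of
the output node, it yields $J_{i+1}$.

Each of these maps is nondecreasing on its domain. Indeed, increasing the arguments
cannot decrease $j$. If $j$ increases, then so does the value, and for fixed $j$ the claim
is clear. The maps are also bounded and nonnegative. So they extend to nondecreasing maps
on $\R$ or $\R^2$: at a given point, take the supremum of $0$ and of the values at all
points of the domain below it. In total we use $1+N(|C|+1)\le2N|C|$ nodes.
\end{proof}

\subsection{Proof of the Separation}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
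Problem~\eqref{eq:model} has a $1$-regular continuous part and optimal value $1$, and the
following statements hold.
\begin{enumerate}[label=(\roman*)]
\item The bound $1$ has a $1$-proof that consists of at most $kN^2$ lift-and-project cuts
and one rounding step on the objective.
\item Every ordinary proof of a bound $\gamma>\frac12$ has size
\[
2^{\Omega\left(N^{1/3}/\log^{4/3}N\right)}\ \ge\ 2^{\ell^{1/5-o(1)}} .
\]
The same holds for $\Delta$-proofs with any even $\Delta$, and also if an objective cutoff
$\mu\le\gamma'$ with $\gamma'\ge\frac12$ is added at the root.
\end{enumerate}
\end{theorem}

\begin{proof}
The first sentence is Lemma~\ref{lem:TU}, and (i) follows from Lemma~\ref{lem:upper}.
All proofs in~(ii) are $2$-proofs. Take such a proof, of size $S$, and add $\mu\le\frac12$
to the system of every node. All steps remain admissible, and all leaves become
infeasible. We turn the tree into a circuit in four steps. The treatment of cuts follows
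the interpolation method of~\cite{Pudlak,Dash,FHL}, and that of branchings
follows~\cite{GP}.

\emph{First, we choose test points.} For a $(k+1)$-set $K$ and a coloring $\chi$, let $q$
and $r$ be their indicator vectors, and let $p(K,\chi)$ be the point with
\[
\mu=\tfrac12,\qquad a_v=\tfrac12q_v,\qquad b_v=\tfrac12(1-q_v),\qquad w_{vj}=\tfrac12r_{vj}.
\]
It lies in $Z_2$, so it satisfies every disjunction of the proof. Since
$q_v+b_v-a_v=\frac12$, it also satisfies all inequalities at the root other
than~\eqref{eq:conflict}. Moreover, each coordinate depends only on $K$ or only on $\chi$.
Hence every linear inequality $I$, evaluated at $p(K,\chi)$, takes the form
\[
\sigma_I(K)\le\tau_I(\chi).
\]
To fix the two functions, we write $I$ with the sign $\le$ and let $\sigma_I$ collect the
terms in $\mu,a,b,q$.

Consider a node of the tree, and let $I_1,\dots,I_h$ be the branching inequalities on the
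path from the root to it. Put
\[
\xi^K\coloneqq(e^K,\sigma_{I_1}(K),\dots,\sigma_{I_h}(K)),\qquad
\xi^\chi\coloneqq(e^\chi,\tau_{I_1}(\chi),\dots,\tau_{I_h}(\chi)).
\]
A \emph{separator} for the node is a monotone real circuit with output in $\{0,1\}$ that
outputs $1$ on all $\xi^K$ and $0$ on all $\xi^\chi$. A separator for the root is a
circuit as in Theorem~\ref{thm:pudlak}.

\emph{Second, every leaf has a separator of size at most $R=O((m+S)^2)$.} We say that a
circuit node \emph{represents} $I$ if its value is at least $\sigma_I(K)$ on each $\xi^K$
and at most $\tau_I(\chi)$ on each $\xi^\chi$.

Branching inequalities are represented by their inputs. An inequality that holds at all
test points is represented by the constant $\max_K\sigma_I(K)$.
Inequality~\eqref{eq:conflict} is represented by $1+e_{uv}$, because
$q_u+q_v\le1+e^K_{uv}$ and $1+e^\chi_{uv}\le3-r_{uj}-r_{vj}$.

Now suppose that $I'$ and $I''$ are represented, and that $I$ holds at every test point at
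which both of them hold. Then $I$ is represented by applying to their nodes the
nondecreasing function
\[
G(s',s'')\coloneqq\max\Bigl(\{\sigma_I(K)\,\vert\,\sigma_{I'}(K)\le s',\
\sigma_{I''}(K)\le s''\}\cup\{\min_\chi\tau_I(\chi)\}\Bigr).
\]
Indeed, on $\xi^K$ the set $K$ itself takes part in the maximum. On $\xi^\chi$, every $K$
that takes part gives a point $p(K,\chi)$ satisfying $I'$ and $I''$, so
$\sigma_I(K)\le\tau_I(\chi)$.

In particular, a nonnegative combination of the rows of a system is represented with
$O(m+S)$ further gates once the rows are represented. Next consider a cut $I$ derived from
$Q$ and $H_0,H_1$. By Farkas' lemma there is a nonnegative combination $I'$ of the rows of
$Q$ such that $I'$ and $H_0$ imply $I$. This includes the case $Q\cap H_0=\emptyset$, in
which $I'$ contradicts $H_0$. Likewise there is a combination $I''$ for $H_1$. Every test
point satisfies $H_0$ or $H_1$, so $I$ holds at all test points that satisfy $I'$ and
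$I''$. Thus each cut on the path to the leaf costs $O(m+S)$ gates.

As the leaf is infeasible, we can finally represent $0\le-1$. For this inequality
$\sigma(K)>\tau(\chi)$ holds for all $K$ and $\chi$. A threshold gate completes the
separator.

\emph{Third, separators can be passed up the tree.} At a cutting node, the separator of
the child serves unchanged. At a branching node, let $C_0(\xi,z)$ and $C_1(\xi,z)$ be
separators for the children, where $z$ is the input for $H_0$ and $H_1$, respectively. We
write $\sigma_i,\tau_i$ for $\sigma_{H_i},\tau_{H_i}$. List the values of $\sigma_0$, with
repetitions if necessary, as $t_1\ge\dots\ge t_{2^N-1}$, and compute $J(\xi)$ for $C_0$ by
Lemma~\ref{lem:search}. With $t_0\coloneqq+\infty$, the function
\[
F(j)\coloneqq\max\Bigl(\{\sigma_1(K)\,\vert\,\sigma_0(K)\ge t_j\}\cup
\{\min_\chi\tau_1(\chi)\}\Bigr)
\]
is nondecreasing in $j$. We claim that $C(\xi)\coloneqq C_1(\xi,F(J(\xi)))$ is a separator.

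On $\xi^K$ we have $C_0(\xi^K,\sigma_0(K))=1$, and so $t_J\le\sigma_0(K)$. It follows that
$F(J)\ge\sigma_1(K)$ and $C(\xi^K)=1$. On $\xi^\chi$ we have
$C_0(\xi^\chi,\tau_0(\chi))=0$, and so $t_J>\tau_0(\chi)$. For every $K$ with
$\sigma_0(K)\ge t_J$, the point $p(K,\chi)$ therefore violates $H_0$ and satisfies $H_1$.
It follows that $F(J)\le\tau_1(\chi)$ and $C(\xi^\chi)=0$.

The gate $F$ takes the place of the input $z$ of $C_1$, and the inputs $\xi$ are shared.
Hence
\begin{equation}\label{eq:recursion}
|C|\le|C_1|+2N|C_0| .
\end{equation}

\emph{Fourth, we count.} The roles of the two children are interchangeable, so we let
$C_0$ belong to a child with at most half of the leaves below the node. By induction
with~\eqref{eq:recursion}, a node with $L$ leaves below it has a separator of size at most
$RL(2N)^{\log_2L}$. At the root, Theorem~\ref{thm:pudlak} gives
\[
O\bigl((m+S)^2\bigr)\,S\,(2N)^{\log_2S}\ge2^{\Omega((N/\log N)^{1/3})}.
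\]
Since $m=O(N^3)$, we obtain $\log S=\Omega(N^{1/3}/\log^{4/3}N)$. The bound in terms of
$\ell$ follows from $N\le\ell\le N^{5/3}$.
\end{proof}

The argument fails for $\Delta=1$ only because the test points do not lie in $Z_1$.

\begin{remark}\label{rem:even}
The general upper bound for the minimal $\Delta$ that~\cite[Lemma~3.2]{HOW} derives from
Hadamard's inequality is even for problem~\eqref{eq:model}. A solver that uses this bound
is therefore subject to Theorem~\ref{thm:main}(ii).
\end{remark}

\begin{remark}\label{rem:branch}
The short proof can also be carried out by branching with rounded strict inequalities,
which is how the lattice is used in~\cite{HOW}. We simulate each cut by branching, as
in~\cite{SP}. For a cut $\alpha^\top x+\beta^\top y\le\pi_0$ of Lemma~\ref{lem:upper},
branch on the cut and its negation, and round the negation to
$\alpha^\top x+\beta^\top y\ge\pi_0+1$. One branching on the binary variable of the cut
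shows that the second child is infeasible. A last branching on $\mu\le0\vee\mu\ge1$ gives
a $1$-proof with $O(kN^2)$ nodes and no cuts.
\end{remark}

\section{Exponential Gain over arbitrary Use of Splits}
\label{sect:cover}

Definition~\ref{def:proof} does not cover cuts from several splits at once, conflict
analysis, or certificates that derive an inequality by branching and then reuse
it~\cite{VIPR}. All these methods use integrality only through a finite list of splits.
A feasible point of the LP relaxation that satisfies every split on the list limits the
bound they can prove. Counting the splits needed to cover a set is a known source of
lower bounds~\cite{DDGNS}; see also~\cite{Trop} for recent lower bounds on resolution over
cutting planes without variable bounds.

With general integer variables, this idea separates rounding from all such methods. It
also shows that every overestimate of $\Delta=1$ can be harmful. For integers $N,s\ge2$
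and $U\coloneqq N2^N$, consider
\begin{subequations}\label{eq:model2}
\begin{align}
\min\quad&\textstyle\sum_ix_i\\
\st\quad&\textstyle\sum_ix_i'\ge s(U-1)+1,\label{eq:demand}\\
&x_i\ge y_i-U(1-z_i),\quad x_i'\le sy_i,\quad x_i'\le sUz_i,&&\text{for all }i\in[N],\\
&x,x'\in\R^N_+,\quad y\in\{0,\dots,U\}^N,\quad z\in\{0,1\}^N .
\end{align}
\end{subequations}

\begin{theorem}\label{thm:cover}
The matrix of the continuous variables in~\eqref{eq:model2} is totally unimodular, the
optimal value is $U$, and the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item The bound $U$ has a $1$-proof that consists of $N$ lift-and-project cuts and one
rounding step on the objective.
\item For every list of fewer than $2^N-1$ splits for $Z_s$, and in particular for every
such list of ordinary splits, some feasible point of the LP relaxation satisfies all of
them and has objective value $U-1+1/s$.
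\end{enumerate}
\end{theorem}

\begin{proof}
Apart from the $0/1$ row~\eqref{eq:demand}, all nonzero rows of the matrix are signed unit
rows. So it is totally unimodular. The inequality $x_i'\le sx_i$ holds for $z_i=0$, where
$x_i'=0$, and for $z_i=1$, where $x_i'\le sy_i\le sx_i$. These $N$ cuts
and~\eqref{eq:demand} give the bound $U-1+1/s$, which rounds to $U$. This value is
attained with $z_1=1$, $y_1=x_1=U$, $x_1'=sU$, and all other variables zero.

For (ii), let $\emptyset\ne I\subseteq[N]$. Let $R_I$ be the set of points at which $z$ is
the indicator vector $\mathbf 1_I$ and
\[
y\in[0,U]^N,\qquad\sum_{i\in I}y_i=U-1+\frac1s,\qquad x_i=z_iy_i,\qquad x_i'=sx_i .
\]
These points are feasible for the LP relaxation and have the required objective value.

Consider a split on the list, and let $\beta\in\Z^N$ be its coefficient vector for $y$.
By~\eqref{eq:split}, its coefficients for $x$ and $x'$ are multiples of $s$. On $R_I$ its
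left-hand side therefore equals $\kappa^\top y$ plus an integer constant, where
$\kappa\in\Z^N$ and $\kappa\equiv\beta\pmod s$. Assign to the split the set of indices $i$
for which $s$ does not divide $\beta_i$. As the list has fewer than $2^N-1$ members, we can
fix a nonempty $I$ that is assigned to none of them.

Choose $i_0\in I$. Draw the $y_i$ with $i\ne i_0$ independently and uniformly from
$[0,2^N]$, and determine $y_{i_0}$ from the equation of $R_I$. Then $y_{i_0}\in[0,U]$, so we
obtain a random point of $R_I$. There are two cases for a split on the list.

If $\kappa=\lambda\mathbf 1_I$ for some $\lambda\in\Z$, then $s$ divides $\lambda$ by the
choice of $I$. The left-hand side is then an integer on $R_I$, and the split is satisfied.
Otherwise, after eliminating $y_{i_0}$, some $y_i$ has a nonzero integral coefficient. The
left-hand side then lies in a given open interval of length one with probability at most
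$2^{-N}$. By the union bound, some point of $R_I$ satisfies all splits on the list.
\end{proof}

\section{Determination of $\Delta$-Regularity}
\label{sect:hard}

In the previous two sections the lattice can be verified in polynomial time, because
total unimodularity can. It is noted in~\cite{HOW} that no polynomial-time algorithm is
known for the minimal $\Delta$ of an arbitrary matrix. The closely related problems of
computing the largest subdeterminant~\cite{Papa} and the circuit imbalance
(see~\cite{ENV}) are NP-hard, so hardness of this problem is to be expected.

Theorem~\ref{thm:benders} might suggest a way around it: use a given $\Delta$ during the
search, and afterwards replace the rounding steps by an argument that does not refer to
$\Delta$. We show that, in the presence of cuts, this is impossible unless
$\mathrm{NP}=\mathrm{coNP}$, whatever kind of argument is allowed.

Let $G$ be a strongly connected simple directed graph on $[p]$, where $p$ is a prime. It is
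NP-complete to decide whether such a graph has a Hamiltonian cycle. The number of nodes
can be made prime by replacing one node with a directed path. We use a continuous flow
$x_{uv}\ge0$ on the arcs and abbreviate $f_v\coloneqq\sum_ux_{uv}$. The binary variable
$y_{vt}$ places node $v$ at position $t$. The problem reads
\begin{subequations}\label{eq:model3}
\begin{align}
\min\quad&f_1\\
\st\quad&\textstyle\sum_vf_v=1,\qquad\sum_ux_{vu}=f_v,&&\text{for all }v,\\
&\textstyle\sum_ty_{vt}=1,\qquad\sum_vy_{vt}=1,\qquad y_{11}=1,&&\text{for all }v,t,\\
&x_{uv}\le1-y_{v,t+1}+y_{ut},&&\text{for all arcs }uv,\ v\ne1,\ t<p.\label{eq:succ}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:hard}
Let $A$ be the matrix of the continuous variables in~\eqref{eq:model3}.
\begin{enumerate}[label=(\roman*)]
\item At most $p^3$ lift-and-project cuts, which can be written down in polynomial time,
prove the bound $1/p$.
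\item If $G$ is Hamiltonian, then the optimal value is $1/p$, and $A$ is $\Delta$-regular
only for multiples $\Delta$ of $p$.
\item If $G$ is not Hamiltonian, then $A$ is $(p-1)!$-regular.
\end{enumerate}
\end{theorem}

\begin{proof}
A directed cycle of length $L$ through node $1$ gives a feasible solution of value $1/L$:
place its nodes in order at the first $L$ positions and send $1/L$ along it. In particular,
the problem is feasible.

(i) We derive, by induction on $t$, the inequalities
\begin{equation}\label{eq:induct}
f_v\le f_1+p(1-y_{vt})\quad\text{for all }v .
\end{equation}
They hold in the LP relaxation if $t=1$ or $v=1$. To pass from $t$ to $t+1$ for $v\neq1$, we
add for $j=1,\dots,p$ the cut
\[
f_v-f_1\le p(1-y_{v,t+1})+1-\sum_{u\le j}y_{ut},
\]
using the split on $y_{jt}$. For $j=0$ the inequality holds because $f_v\le1$. If
$y_{jt}=0$, it follows from the one for $j-1$. If $y_{jt}=1$, then $y_{ut}=0$ for $u\ne j$,
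so~\eqref{eq:succ} gives $x_{uv}\le1-y_{v,t+1}$ for these $u$. If the arc $jv$ exists, then
also $x_{jv}\le f_j\le f_1$ by~\eqref{eq:induct}. Summing over the arcs entering $v$ proves
the cut. For $j=p$ we obtain~\eqref{eq:induct} for $t+1$.

Next, for each $v$ and $j=1,\dots,p$, we add $f_v-f_1\le1-\sum_{t\le j}y_{vt}$. For
$y_{vj}=0$ this follows from the preceding inequality, and for $y_{vj}=1$
from~\eqref{eq:induct}. We arrive at $f_v\le f_1$ for all $v$, and hence at $1\le pf_1$.

(ii) The optimal value is $1/p$ by (i) and the solution above. If $A$ is $\Delta$-regular,
then this value lies in $\frac1\Delta\Z$.

(iii) Up to signs, the nonzero rows of $A$ are unit rows, rows of the node-arc incidence
matrix of $G$, and the all-ones row. We show that every subdeterminant has absolute value
at most $p-1$, which proves (iii) by Cramer's rule. After expanding along unit rows, it
suffices to consider a non-singular $(h\times h)$-matrix that consists of the all-ones row
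and an $((h-1)\times h)$-submatrix $M$ of the incidence matrix. The incidence matrix has
rank $p-1$, so $h\le p$. The determinant is $\pm\mathbf 1^\top\eta$, where the cofactor
vector $\eta\in\{0,\pm1\}^h$ spans the kernel of $M$. Its absolute value can thus reach $p$
only if $h=p$ and $\eta=\pm\mathbf 1$. In that case, unit flow on the $p$ chosen arcs is
conserved at $p-1$ nodes, and hence at all nodes. Since the kernel is one-dimensional,
these arcs form a single directed cycle, which is Hamiltonian.
\end{proof}

A \emph{certificate format} is a polynomial-time algorithm that reads a
problem~\eqref{eq:MIP}, a number $\gamma$, and a certificate, and accepts only if the
optimal value is at least $\gamma$.

\begin{corollary}\label{cor:hard}
\begin{enumerate}[label=(\roman*)]
\item Given $A$ and $\Delta$, deciding whether $A$ is $\Delta$-regular is coNP-complete,
and computing the minimal $\Delta$ is NP-hard. Both statements hold for matrices with
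entries $0,\pm1$.
\item Suppose that some certificate format has the following property. Whenever $A$ is
$\Delta$-regular, every bound proved by lift-and-project cuts and one rounding step has a
certificate of length polynomial in the encoding length of the problem and the proof. Then
$\mathrm{NP}=\mathrm{coNP}$.
\end{enumerate}
\end{corollary}

\begin{proof}
A submatrix $R$ for which $\Delta R^{-1}$ is not integral certifies a negative answer.
Hardness follows from Theorem~\ref{thm:hard} with $\Delta=(p-1)!$, which has polynomial
encoding length and is not divisible by $p$.

For (ii), put $\gamma\coloneqq\lceil\Delta/p\rceil/\Delta>1/p$. If $G$ is not Hamiltonian,
then $\gamma$ has a proof of the stated kind and of polynomial encoding length, and hence a
short certificate. If $G$ is Hamiltonian, then the bound $\gamma$ is false and has no
certificate. So non-Hamiltonicity would be in NP.
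\end{proof}

\section{Conclusion}
\label{sect:conclusion}

The lattice of the continuous variables contains information that branch-and-cut cannot
recover efficiently from the integer variables. Rounding the objective saves at most a
linear factor as long as only inequalities in the integer variables are added. Together
with cuts that contain continuous variables, a single rounding step can save an
exponential factor, already for mixed-binary problems with a totally unimodular continuous
part. The saving persists under a constant optimality tolerance, and it can disappear
when the minimal $\Delta$ is replaced by its double. This gives a theoretical reason to
determine $\Delta$ exactly for a model, as is done in~\cite{HOW} for lot-sizing and
facility location, and to keep this information after cuts have changed the matrix.

Our instances are designed for the separation, and we make no claim about the size of the
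effect on practical models. Two questions remain open here. The first is whether a
separation as in Theorem~\ref{thm:main} holds for mixed-binary problems against the wider
class of methods of Section~\ref{sect:cover}. The second is the complexity of recognizing
$\Delta$-regular matrices for fixed $\Delta$, and in particular for $\Delta=2$~\cite{ENV},
which Corollary~\ref{cor:hard} does not address.

\begin{thebibliography}{99}

\bibitem{AK} G.~Appa and B.~Kotnyek. Rational and integral $k$-regular matrices.
\emph{Discrete Mathematics}, 275:1--15, 2004.

\bibitem{BCC} E.~Balas, S.~Ceria, and G.~Cornu\'ejols. A lift-and-project cutting plane
algorithm for mixed 0--1 programs. \emph{Mathematical Programming}, 58:295--324, 1993.

\bibitem{BCDJ} A.~Basu, M.~Conforti, M.~Di~Summa, and H.~Jiang. Complexity of
branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023, 2020.

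\bibitem{SP} P.~Beame, N.~Fleming, R.~Impagliazzo, A.~Kolokolova, D.~Pankratov,
T.~Pitassi, and R.~Robere. Stabbing planes. In \emph{Proceedings of ITCS}, 2018.

\bibitem{BDG} M.~Bodur, S.~Dash, and O.~G\"unl\"uk. Cutting planes from extended LP
formulations. \emph{Mathematical Programming}, 161:159--192, 2017.

\bibitem{Bonami} P.~Bonami, G.~Cornu\'ejols, S.~Dash, M.~Fischetti, and A.~Lodi. Projected
Chv\'atal-Gomory cuts for mixed integer linear programs. \emph{Mathematical Programming},
113:241--257, 2008.

\bibitem{VIPR} K.~K.~H. Cheung, A.~Gleixner, and D.~E. Steffy. Verifying integer
programming results. In \emph{Proceedings of IPCO}, 2017.

\bibitem{CKS} W.~Cook, R.~Kannan, and A.~Schrijver. Chv\'atal closures for mixed integer
programming problems. \emph{Mathematical Programming}, 47:155--174, 1990.

\bibitem{DT} D.~Dadush and S.~Tiwari. On the complexity of branching proofs. In
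\emph{Proceedings of CCC}, 2020.

\bibitem{Dash} S.~Dash. On the complexity of cutting-plane proofs using split cuts.
\emph{Operations Research Letters}, 38:109--114, 2010.

\bibitem{DDGNS} S.~Dash, N.~B. Dobbs, O.~G\"unl\"uk, T.~J. Nowicki, and G.~M. \'Swirszcz.
Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming.
\emph{Mathematical Programming}, 145:483--508, 2014.

\bibitem{ENV} F.~Ekbatani, B.~Natura, and L.~A. V\'egh. Circuit imbalance measures and
linear programming. arXiv:2108.03616, 2021.

\bibitem{Trop} Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and
Res(CP) are polynomially equivalent. Preprint, arXiv:2612.38111, 2026.

\bibitem{FHL} Y.~Filmus, P.~Hrube\v{s}, and M.~Lauria. Semantic versus syntactic cutting
planes. In \emph{Proceedings of STACS}, 2016.

\bibitem{GP} M.~Gl\"aser and M.~E. Pfetsch. Sub-exponential lower bounds for
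branch-and-bound with general disjunctions via interpolation. In \emph{Proceedings of
SODA}, 2024.

\bibitem{GHP} D.~Grigoriev, E.~A. Hirsch, and D.~V. Pasechnik. Complexity of semialgebraic
proofs. \emph{Moscow Mathematical Journal}, 2:647--679, 2002.

\bibitem{HOW} K.~Halbig, T.~Oertel, and D.~Weninger. Exact Decomposition Branching
exploiting lattice structures. arXiv:2410.22147, 2024.

\bibitem{HW} R.~van~der Hulst and M.~Walter. Implied integrality in mixed-integer
optimization. In \emph{Proceedings of IPCO}, 2025.

\bibitem{McC} G.~P. McCormick. Computability of global solutions to factorable nonconvex
programs: Part~I. \emph{Mathematical Programming}, 10:147--175, 1976.

\bibitem{Papa} C.~H. Papadimitriou. The largest subdeterminant of a matrix.
\emph{Bulletin of the Greek Mathematical Society}, 1984.

\bibitem{Pudlak} P.~Pudl\'ak. Lower bounds for resolution and cutting plane proofs and
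monotone computations. \emph{Journal of Symbolic Logic}, 62:981--998, 1997.

\end{thebibliography}

\end{document}
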